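# Optimal $\mathcal H_2$ approximation by input/output delay systems: local optimality conditions that are generically necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathcal H_2$ approximation of an $n_y\times n_u$ plant $G$ by a rational model of degree at most $n$ with unknown input and output delays. The known interpolation conditions for this problem are of first order and only necessary. First, we show that an optimum exists for every $G\in\mathcal H_2$. For models of degree $n$, we give a necessary and a sufficient condition for local optimality that differ only by an arbitrarily small margin, with no assumption on $G$ or on pole multiplicities. Secondly, for piecewise $C^1$ impulse responses these conditions become a finite test, which covers zero delays and jumps. For rational plants with a fixed common denominator of degree at least $\max(3n+2,2n_u,2n_y)$, the test is equivalent to local optimality for almost every numerator. Finally, global optima are studied in two scalar cases: first-order models of positive log-concave $C^1$ responses, and plants with small neglected lags.

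## 1. Introduction

A dead time is a cheap way to represent the slow start of a high-order or distributed system, so models made of a small rational part and a few delays are common in control. For delay-free models the $\mathcal H_2$ theory is well developed. First-order conditions go back to [4, 5]. Their tangential interpolation form appears in [6, 7] and extends to higher-order poles [7] and infinite-dimensional plants [8]. Existence and generic properties of optimal approximants were studied in [9].

Models with delays were treated by Halevi [3] through Lyapunov equations. Pontes Duff, Poussot-Vassal and Seren [1, 2] then obtained interpolation conditions for multiple input/output delays. Their result [1, Theorem 4.1] assumes a rational plant and a model with semi-simple poles. It states that the rational part of a local optimum interpolates a time-advanced plant at its mirrored poles, and that $n_u+n_y$ sums over the poles of the plant vanish. Later work gives first-order conditions for diagonal state-delay models [10] and gradients for optimizing general delay systems [11]. (We describe [2, 3] from the accounts in [1, 11].)

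These conditions do not tell whether a stationary model is a minimum. Moreover, the delay equations of [1] presuppose an interior, differentiable minimum. They can fail when the optimal delay is zero, and the error need not be differentiable at a dead time of the plant.

In this paper the theorem of [1] is strengthened in three steps.

- Theorem 4.1 gives matching necessary and sufficient conditions for every $G\in\mathcal H_2$ and every model of degree $n$.
- Theorem 4.2 turns them into a finite first- and second-order test when the impulse response has one-sided first-order expansions at the delays.
- Theorem 4.3 shows that this test characterizes the local optima exactly, for almost every rational plant with a given denominator of large enough degree.

The starting point is that a change of the delays can be compensated in the rational part, so that only the switch-on times move. The delays then behave like the free knots of a piecewise polynomial. In that setting, the equality of absolute errors on the two sides of an optimal knot is classical, as is uniqueness under log-concavity; see [12, 13]. The critical cone argument is standard [14], and the genericity proof is a dimension count of Sard type. For smooth plants and positive delays, our first-order equations are a rewriting of the known ones and are not claimed as new.

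Section 2 states the problem and Section 3 collects preliminary results. Section 4 establishes the optimality conditions. Section 5 applies them to global optima, and Section 6 concludes.

## 2. Notations and problem statement

*Notations.* The space $\mathcal H_2$ consists of the Laplace transforms of functions in $L^2(0,\infty;\mathbb R^{n_y\times n_u})$. Impulse responses are written in lower case. A *channel* is a pair $\alpha=(m,l)$ of an output and an input, and $\langle G,H\rangle=\sum_\alpha\int_0^\infty g_\alpha h_\alpha$.

Let $\mathcal R_n$ and $\mathcal M_n$ be the sets of rational elements of $\mathcal H_2$ of McMillan degree at most $n$ and exactly $n$, where $n\ge1$. For a minimal realization $H(s)=C(sI-A)^{-1}B$, the function $h(t)=Ce^{At}B$ is regarded as defined for all real $t$. The rows of $C$ are $c_m^T$ and the columns of $B$ are $b_l$.

A delayed model has the form $\Delta_oH\Delta_i$, with $\Delta_o=\operatorname{diag}(e^{-s\gamma_m})$, $\Delta_i=\operatorname{diag}(e^{-s\tau_l})$ and $\gamma,\tau\ge0$. It depends on the delays only through the matrix $\theta_{ml}=\gamma_m+\tau_l$.

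A *line* is a row or a column. Let $\mathcal L$ be the span of the indicator matrices of the lines, and let $\mathcal D=\{\theta\in\mathcal L:\theta_\alpha\ge0\text{ for all }\alpha\}$. By moving a constant between $\gamma$ and $\tau$, every $\theta\in\mathcal D$ can be represented by nonnegative delays, and nearby matrices by nearby delays. We therefore take $\theta$ as the unknown.

At $\theta\in\mathcal D$, the cone of feasible directions is
$$\mathcal K=\{\delta\in\mathcal L:\ \delta_\alpha\ge0\text{ whenever }\theta_\alpha=0\}.$$
Call a line *free* if $\theta$ has no zero on it, and let $\mathcal L_0$ be the span of the indicators of the free lines. The zeros of $\theta$, if there are any, form a rectangle. Normalize $\delta_{ml}=\gamma'_m+\tau'_l$ so that the least $\gamma'_m$ over the rows of this rectangle is zero. This shows that $\mathcal K$ consists of the elements of $\mathcal L_0$ plus nonnegative combinations of the indicators of the non-free lines.

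The advanced plant $\tilde G$ has impulse response $\tilde g_\alpha(t)=g_\alpha(\theta_\alpha+t)$ for $t>0$. The same formula defines $\tilde g_\alpha$ on $(-\theta_\alpha,0)$. Then
$$\mathcal J(\theta,H):=\|G-\Delta_oH\Delta_i\|^2=\|G\|^2-2\langle\tilde G,H\rangle+\|H\|^2=\sum_\alpha\int_0^{\theta_\alpha}g_\alpha^2+\|\tilde G-H\|^2. \tag{1}$$

*Problem statement.*

**Problem 2.1 (Optimal delayed model).** *Given $G\in\mathcal H_2$, minimize $\mathcal J$ over $\mathcal D\times\mathcal R_n$.*

A *local optimum* is a local minimizer for the Euclidean topology on $\mathcal D$ and the $\mathcal H_2$ topology on $\mathcal R_n$.

## 3. Preliminary results

Let $H\in\mathcal M_n$ have the minimal realization $(A,B,C)$, and put $R=(sI-A)^{-1}$. For small $\xi=(A_1,B_1,C_1)$, let $H_\xi$ be realized by $(A+A_1,B+B_1,C+C_1)$. Then $H_\xi=H+V_\xi+W_\xi+O(|\xi|^3)$ in $\mathcal H_2$, where
$$V_\xi=C_1RB+CRA_1RB+CRB_1,\qquad W_\xi=(C_1+CRA_1)R(B_1+A_1RB). \tag{2}$$
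Write $\mathcal T$ for the linear space of all $V_\xi$. The first proposition is classical.

**Proposition 3.1 (Rational models).**

1. *$\mathcal R_n$ is weakly closed.*
2. *$\mathcal M_n$ is a smooth manifold of dimension $\nu=n(n_u+n_y)$, with tangent space $\mathcal T$ at $H$. The map $\xi\mapsto H_\xi$ is a submersion at $0$ and covers a neighbourhood of $H$ in $\mathcal R_n$.*
3. *If $A$ is Hurwitz, $C$ is a row and $(A,C)$ is observable, then over the nonzero functions $v(t)=Ce^{At}x$,*
$$\max\, v(0)^2/\|v\|^2=-2\operatorname{tr}A. \tag{3}$$

*Proof.* The Laguerre coefficients of $H$ are weakly continuous. They are the Markov parameters of a discrete-time system of the same degree. By Kronecker's theorem, $H\in\mathcal R_n$ if and only if their block Hankel matrix has rank at most $n$. This gives 1.

Near a point of rank $n$, the Ho–Kalman formula returns a minimal realization as a smooth function of finitely many coefficients. Minimal realizations are unique up to a similarity, which depends smoothly on them [15]. This gives 2.

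For 3, the maximum is $CO^{-1}C^T$, where $A^TO+OA+C^TC=0$. Multiply this equation by $O^{-1}$ and take the trace. $\square$

For $\delta_{ml}=\gamma'_m+\tau'_l$, define $S_\delta H$ by replacing $b_l$ with $e^{A\tau'_l}b_l$ and $c_m^T$ with $c_m^Te^{A\gamma'_m}$. Its impulse response is $h_\alpha(t+\delta_\alpha)$. Since $S_{-\delta}S_\delta H=H$, the operator $S_\delta$ preserves the degree. It is jointly continuous on $\mathcal L\times\mathcal M_n$.

**Proposition 3.2 (Moving the switch-on times).** *For $G\in\mathcal H_2$, $H\in\mathcal R_n$ and $\theta,\theta+\delta\in\mathcal D$,*
$$\mathcal J(\theta+\delta,S_\delta H)-\mathcal J(\theta,H)=\sum_\alpha\int_0^{\delta_\alpha}\big(\tilde g_\alpha^2-(\tilde g_\alpha-h_\alpha)^2\big)\,dt. \tag{4}$$

*Proof.* In channel $\alpha$, each model has response zero before its switch-on time and $h_\alpha(t-\theta_\alpha)$ after it. The two squared errors therefore differ only between $\theta_\alpha$ and $\theta_\alpha+\delta_\alpha$, where they are the two terms in (4). $\square$

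**Proposition 3.3 (Existence and degree).** *Problem 2.1 has a solution for every $G\in\mathcal H_2$. A local optimum has $\deg H=n$ unless $\tilde G=H$. In particular, $\deg H=n$ if $G$ is rational of degree greater than $n$.*

*Proof.* Along a minimizing sequence, $H_k$ is bounded. Pass to a subsequence on which $H_k$ converges weakly to some $H\in\mathcal R_n$ and each of the nonnegative delays $\gamma_m,\tau_l$ converges in $[0,\infty]$. The entries of $\tilde G_k$ converge strongly, and they tend to zero on every line whose delay tends to infinity.

Set those lines of $H$, and those delays, to zero. This increases neither the degree nor the norm of $H$. By (1) and weak lower semicontinuity of the norm, the resulting model is optimal.

If $\deg H<n$, then $H+\epsilon\,cb^T/(s+a)\in\mathcal R_n$ for all real $b,c,\epsilon$ and all $a>0$. Local optimality gives $(\tilde G-H)(a)=0$ for all $a>0$, so $\tilde G=H$. For rational $G$, the function $\tilde G=S_\theta G$ has the same degree as $G$. $\square$

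## 4. Approximation by MIMO input/output delay systems: necessary and sufficient conditions

Fix $\theta\in\mathcal D$ and $H\in\mathcal M_n$. The *interpolation condition* is
$$\langle\tilde G-H,V\rangle=0\qquad\text{for all }V\in\mathcal T. \tag{5}$$
For $H=\sum_k\hat c_k\hat b_k^T/(s-\lambda_k)$ with distinct poles, (5) is equivalent to
$$(\tilde G-H)(-\lambda_k)\hat b_k=0,\qquad \hat c_k^T(\tilde G-H)(-\lambda_k)=0,\qquad \hat c_k^T(\tilde G-H)'(-\lambda_k)\hat b_k=0 .$$
It implies these equalities for semi-simple poles too. See [7] for its form with Jordan blocks.

Under (5), $H$ is a critical point of $\|\tilde G-\cdot\|^2$ on $\mathcal M_n$. Half the Hessian there is a quadratic form on $\mathcal T$, namely
$$q(V_\xi)=\|V_\xi\|^2-2\langle\tilde G-H,W_\xi\rangle .$$
For $\theta+\delta\in\mathcal D$ and $V\in\mathcal T$, put
$$\Psi(\delta)=\sum_\alpha\int_0^{\delta_\alpha}h_\alpha(2\tilde g_\alpha-h_\alpha)\,dt,\qquad \Lambda(\delta,V)=\sum_\alpha\int_0^{\delta_\alpha}(\tilde g_\alpha-h_\alpha)v_\alpha\,dt .$$
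Choose a linear right inverse $V\mapsto\xi(V)$ of $\xi\mapsto V_\xi$, and write $H_V=H_{\xi(V)}$.

**Proposition 4.1 (Local expansion).** *The map $(\delta,V)\mapsto(\theta+\delta,S_\delta H_V)$ is a homeomorphism between neighbourhoods of $0$ in $\mathcal K\times\mathcal T$ and of $(\theta,H)$ in $\mathcal D\times\mathcal R_n$. If (5) holds, then as $(\delta,V)\to0$,*
$$\mathcal J(\theta+\delta,S_\delta H_V)-\mathcal J(\theta,H)=\Psi(\delta)+2\Lambda(\delta,V)+q(V)+o(1)\|V\|^2 . \tag{6}$$

*Proof.* The first claim follows from Proposition 3.1 and the continuity of $S_{\pm\delta}$. By (1), (2) and (5),
$$\mathcal J(\theta,H_V)-\mathcal J(\theta,H)=q(V)+O(\|V\|^3).$$
Let $u=h_V-h$. Then $u=v+O(\|V\|^2)$ uniformly on $[-1,1]$. Applying (4) to $H_V$ gives
$$\mathcal J(\theta+\delta,S_\delta H_V)-\mathcal J(\theta,H_V)=\Psi(\delta)+\sum_\alpha\int_0^{\delta_\alpha}\big(2(\tilde g_\alpha-h_\alpha)u_\alpha-u_\alpha^2\big)\,dt .$$
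The last sum differs from $2\Lambda(\delta,V)$ by at most a constant times
$$\|V\|^2\sum_\alpha\Big|\int_0^{\delta_\alpha}(1+|\tilde g_\alpha-h_\alpha|)\,dt\Big|,$$
and these integrals tend to zero with $\delta$. $\square$

The remainder in (6) contains no term in $\delta$ alone. This is why no regularity of $g$ is needed in the next theorem.

For real $\eta$, say that $(\mathrm C_\eta)$ holds if there is $\rho>0$ such that
$$\Psi(\delta)+2\Lambda(\delta,V)+q(V)\ \ge\ \eta\|V\|^2\qquad\text{for all }V\in\mathcal T\text{ and all }\delta\in\mathcal K\text{ with }|\delta|\le\rho .$$

**Theorem 4.1 (Optimality conditions for an arbitrary plant).** *Let $G\in\mathcal H_2$, $\theta\in\mathcal D$ and $H\in\mathcal M_n$.*

1. *If $(\theta,H)$ is a local optimum, then (5) holds and $(\mathrm C_\eta)$ holds for every $\eta<0$.*
2. *If (5) holds and $(\mathrm C_\eta)$ holds for some $\eta>0$, then $(\theta,H)$ is a local optimum.*

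*Proof.* Part 2 is immediate from Proposition 4.1.

For part 1, varying $H$ alone gives (5) and $q\ge0$. Formula (4) gives $\Psi(\delta)\ge0$ for small $\delta\in\mathcal K$. Fix $\eta<0$. By (6), there is $\rho_0>0$ such that the required inequality holds for $|\delta|,\|V\|\le\rho_0$. Moreover, $|\Lambda(\delta,V)|=o(1)\|V\|$ as $\delta\to0$, uniformly in $V$. So for small $\delta$ and $\|V\|\ge\rho_0$, we have $2|\Lambda|\le|\eta|\|V\|^2$, and the inequality holds there as well. $\square$

Suppose now that every channel has one-sided expansions
$$\tilde g_\alpha(t)=\Gamma_\alpha^\pm+\dot\Gamma_\alpha^\pm t+o(t)\qquad(t\to0^\pm), \tag{7}$$
where only the sign $+$ is required if $\theta_\alpha=0$. This holds for piecewise $C^1$ responses. These include the responses of rational plants and of retarded systems with finitely many point delays.

Put $M=CB$ and $\dot M=CAB$, and define
$$P_\alpha^\pm=M_\alpha(2\Gamma_\alpha^\pm-M_\alpha),\qquad \Psi_1(\delta)=\sum_\alpha P_\alpha^\pm\delta_\alpha,$$
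$$\mathcal Q(\delta,V)=\sum_\alpha\big[M_\alpha\dot\Gamma_\alpha^\pm+\dot M_\alpha(\Gamma_\alpha^\pm-M_\alpha)\big]\delta_\alpha^2+2\sum_\alpha(\Gamma_\alpha^\pm-M_\alpha)\,\delta_\alpha v_\alpha(0)+q(V).$$
In each term, the sign is that of $\delta_\alpha$. The critical cone is $\mathcal K_0=\{\delta\in\mathcal K:\Psi_1(\delta)=0\}$.

**Theorem 4.2 (Finite test).** *Let $H\in\mathcal M_n$ and assume (7). If $(\theta,H)$ is a local optimum, then (5) holds, $\Psi_1\ge0$ on $\mathcal K$, and $\mathcal Q\ge0$ on $\mathcal K_0\times\mathcal T$. Conversely, if these conditions hold with $\mathcal Q>0$ on $(\mathcal K_0\times\mathcal T)\setminus\{0\}$, then $(\theta,H)$ is a strict local optimum.*

*Proof.* Condition (5) is necessary by Theorem 4.1. Inserting (7) in (6) shows that the increment of $\mathcal J$ is
$$\Psi_1(\delta)+\mathcal Q(\delta,V)+o(|\delta|^2+\|V\|^2).$$
The functions $\Psi_1$ and $\mathcal Q$ are continuous and positively homogeneous, of degrees one and two. Restricting to rays gives necessity.

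For sufficiency, suppose that the increment is nonpositive along a sequence $\epsilon_k(\delta_k,V_k)$ in $\mathcal K\times\mathcal T$. Here $\epsilon_k\to0^+$, and we may assume that the unit vectors $(\delta_k,V_k)$ converge to some $(\delta,V)$. Dividing by $\epsilon_k$ gives $\delta\in\mathcal K_0$. Dividing by $\epsilon_k^2$ and using $\Psi_1(\delta_k)\ge0$ gives $\mathcal Q(\delta,V)\le0$, a contradiction. $\square$

**Remark 4.1 (The conditions of [1]).** If $\tilde g$ is continuous at $0$, the signs can be dropped from $\Gamma$ and $P$. By the description of $\mathcal K$, the condition $\Psi_1\ge0$ then reads
$$\sum_{\alpha\in\text{line}}M_\alpha(2\Gamma_\alpha-M_\alpha)\ \begin{cases}=0&\text{on each free line,}\\ \ge0&\text{on each other line.}\end{cases} \tag{8}$$
Since $M=\lim sH(s)$ and $\Gamma=\lim s\tilde G(s)$ as $s\to+\infty$, this is a condition at infinity.

For rational $G$, the sum over the poles of the plant that [1] attaches to input $l$ equals $\sum_m\langle\tilde g_{ml}',h_{ml}\rangle$. Column $l$ of $h'$, padded with zeros, is a tangent vector: replace $b_l$ by $Ab_l$ to form $B_1$. Integration by parts and (5) therefore give
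$$\sum_m\langle\tilde g_{ml}',h_{ml}\rangle=-\sum_m\big(\Gamma_{ml}M_{ml}+\langle h_{ml},h_{ml}'\rangle\big)=-\tfrac12\sum_mP_{ml}.$$
The same holds for outputs. Thus (5) and the equalities in (8) recover the theorem of [1].

**Remark 4.2 (Zero delays and dead times).** The inequalities in (8) are needed. Take $g(t)=e^{-t}+e^{-2t}$, $n=1$ and $H=c/(s+a)$. Since $g$ is positive and decreasing, (5) gives $0<c=2a\tilde G(a)<2g(\theta)$. Hence $P>0$ for every $\theta$. The optimum has zero delay, and it violates the delay equation of [1].

Next, suppose that each $g_\alpha$ vanishes before $\theta_\alpha$ and jumps there, with $0<M_\alpha/\Gamma_\alpha^+<2$. Then $P_\alpha^-<0<P_\alpha^+$, so $\Psi_1\ge0$ and $\mathcal K_0=\{0\}$. The true dead times are then locally optimal as soon as (5) holds and $q$ is positive definite.

We now close the remaining gap for almost every rational plant. The main difficulty is at the zero entries of $M$. There the terms $P_\alpha$ do not depend on the plant, so perturbing $G$ has no effect on them. Such entries do occur at global optima (Theorem 5.2).

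**Theorem 4.3 (Exact characterization for almost every plant).** *Let $p$ be a real Hurwitz polynomial of degree $N\ge\max(3n+2,2n_u,2n_y)$. Let $\mathcal V$ be the space of plants $U(s)/p(s)$, where $U$ is a real $n_y\times n_u$ polynomial matrix of degree less than $N$. For Lebesgue almost every $G\in\mathcal V$, a pair $(\theta,H)\in\mathcal D\times\mathcal R_n$ is a local optimum if and only if all of the following hold:*

1. *$\deg H=n$ and (5) holds;*
2. *the entries of $P$ have zero sum on each free line and positive sum on each other line;*
3. *the quadratic form $\mathcal Q$ is positive definite on $\mathcal L_0\times\mathcal T$.*

*Proof.* Condition 2 gives $\Psi_1\ge0$ on $\mathcal K$ and $\mathcal K_0=\mathcal L_0$. Sufficiency therefore follows from Theorem 4.2, for every $G\in\mathcal V$. It remains to prove necessity. The responses are entire functions, so $\tilde g$, $\Gamma$, $\dot\Gamma$ and $P$ are defined for every $\theta\in\mathcal L$.

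*Step 1: the data can be prescribed freely.* For a Hurwitz polynomial $w$, let $\mathcal E_w$ be the space of responses of strictly proper scalar functions with denominator $w$. Let $\chi$ be the characteristic polynomial of $A$, and let $\Pi$ be the orthogonal projection onto $\mathcal E_{\chi^3}$. The entries of $H$, $V_\xi$ and $W_\xi$ all lie in $\mathcal E_{\chi^3}$. So (5) and $q$ involve $\tilde g_\alpha$ only through $\Pi\tilde g_\alpha$.

For fixed $(\theta,H)$, we claim that the map
$$\mathcal E_p\to\mathcal E_{\chi^3}\times\mathbb R^2,\qquad g_\alpha\mapsto(\Pi\tilde g_\alpha,\Gamma_\alpha,\dot\Gamma_\alpha)$$
is onto. Indeed, shifts are automorphisms of $\mathcal E_p$. The kernel corresponds to the functions $\tilde G_\alpha=u/p$ such that $\chi(-s)^3$ divides $u$ and $\deg u\le N-3$. It has dimension $N-3n-2$, which proves the claim.

*Step 2: for almost every $G$, local optima have degree $n$ and no zero line.* Almost every $G$ has an entry of degree $N>n$, so Proposition 3.3 gives $\deg H=n$.

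Suppose that row $m$ of $H$ vanishes at a local optimum. Then $\mathcal J$ does not depend on $\gamma_m$. Increasing $\gamma_m$ by a small $x\ge0$ therefore gives another local optimum. Condition (5) for variations of $c_m$ yields
$$y(x):=\sum_l\int_0^\infty e^{At}b_l\,g_{ml}(\theta_{ml}+x+t)\,dt=0$$
for all small $x\ge0$. Integration by parts gives $y'=-Ay-\sum_lb_l\,g_{ml}(\theta_{ml}+x)$. So the last sum vanishes on an interval, and hence everywhere.

As $B\ne0$, some $g_{ml}$ is a linear combination of shifts of the other $n_u-1$ entries of its row, with one shift for each entry. Such plants lie in finitely many smooth images of a space of dimension $\dim\mathcal V-N+2(n_u-1)<\dim\mathcal V$. They form a null set. Columns are treated in the same way.

*Step 3: nondegeneracy.* Fix a subspace $\mathcal L'\subset\mathcal L$. Call $(\theta,H)\in\mathcal L'\times\mathcal M_n$ *critical* if $H$ has no zero line, (5) holds, and $\sum_\alpha P_\alpha\delta_\alpha=0$ for all $\delta\in\mathcal L'$. We claim that for almost every $G$, every critical pair has two properties:

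- (a) $\mathcal Q$ is nondegenerate on $\mathcal L'\times\mathcal T$;
- (b) $\theta_\alpha\neq0$ for each coordinate $\alpha$ that does not vanish identically on $\mathcal L'$.

Take a critical pair. Among the channels with $M_\alpha\ne0$, choose a maximal set $F_1$ whose coordinates are linearly independent on $\mathcal L'$. Complete it by a set $F_0$ of channels, so that $F=F_1\cup F_0$ gives a coordinate system on $\mathcal L'$. By maximality, $M_\alpha=0$ on $F_0$. There are finitely many choices of $(F_0,F_1)$, so we may fix one.

View channels as edges of the bipartite graph of outputs and inputs. Around a cycle, the alternating sum of the coordinates vanishes on $\mathcal L$. So $F_0$ is a forest. This implies that
$$\mathcal T\to\mathbb R^{F_0},\qquad V\mapsto(v_\alpha(0))_{\alpha\in F_0}\qquad\text{is onto} \tag{9}$$
whenever $H$ has no zero line. To see this, note that $v(0)=C_1B+CB_1$. The support of a nontrivial linear relation among these functionals would be a forest, so it would have a leaf. Say the leaf is the output $m$, with edge $(m,l)$. Varying row $m$ of $C_1$ then forces $b_l=0$, a contradiction. An input leaf forces $c_m=0$ in the same way.

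Let $\mathcal B$ be the set of pairs $(\theta,H)\in\mathcal L'\times\mathcal M_n$ such that $H$ has no zero line, $M_\alpha\ne0$ on $F_1$, and $M_\alpha=0$ on $F_0$. By (9), $\mathcal B$ is a manifold of dimension $|F|+\nu-|F_0|=\nu+|F_1|$.

In the coordinates $F$, the delay equations include
$$P_\beta+\sum_{\alpha\notin F}k_{\alpha\beta}P_\alpha=0\qquad(\beta\in F_1), \tag{10}$$
with constants $k_{\alpha\beta}$. Since $M_\beta\ne0$, they determine the $\Gamma_\beta$, $\beta\in F_1$, from the $\Gamma_\alpha$, $\alpha\notin F$. By Step 1, (5) and (10) are $\nu+|F_1|$ independent affine conditions on $G$. Hence the triples $(\theta,H,G)\in\mathcal B\times\mathcal V$ that satisfy them form a smooth affine bundle $\Sigma$ over $\mathcal B$, and $\dim\Sigma=\dim\mathcal V$.

On each fibre, the determinant of $\mathcal Q$ on $\mathcal L'\times\mathcal T$ is a polynomial in $G$. To show that it is not identically zero, use Step 1 to prescribe the following data, with a large parameter $t$:

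- $\Pi\tilde g_\alpha=h_\alpha$ for all $\alpha$, so that (5) holds and $q(V)=\|V\|^2$;
- $\Gamma_\alpha=\dot\Gamma_\alpha=0$ for $\alpha\notin F$;
- $\Gamma_\alpha=t$ and $\dot\Gamma_\alpha=0$ for $\alpha\in F_0$;
- $\dot\Gamma_\beta=t^2/M_\beta$ for $\beta\in F_1$, with $\Gamma_\beta$ given by (10) and thus independent of $t$.

As $t\to\infty$,
$$\mathcal Q(\delta/t,V)\ \longrightarrow\ \sum_{\beta\in F_1}\delta_\beta^2+2\sum_{\alpha\in F_0}\delta_\alpha v_\alpha(0)+\|V\|^2 .$$
This limit is nondegenerate by (9), so the determinant is nonzero for large $t$.

By Fubini's theorem, the closed subset of $\Sigma$ on which (a) fails is null. The subset on which (b) fails lies in finitely many hypersurfaces, so it is null too. The projection $\Sigma\to\mathcal V$ is a smooth map between manifolds of equal dimension, and so it maps null sets to null sets. The claim follows.

*Step 4: conclusion.* Apply Step 3 to the finitely many subspaces of $\mathcal L$ spanned by indicators of lines. Take $G$ outside all the exceptional sets, and let $(\theta,H)$ be a local optimum. By Step 2, Theorem 4.2 and (8), condition 1 holds and the pair is critical for $\mathcal L_0$. On $\mathcal L_0\times\mathcal T$, the form $\mathcal Q$ is positive semidefinite and nondegenerate, which gives condition 3.

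Finally, suppose that $P$ has zero sum on a non-free line. Then the pair is critical for the span of $\mathcal L_0$ and the indicator of that line. But $\theta$ has a zero on that line, which contradicts (b). Together with (8), this gives condition 2. $\square$

### 4.1. The SISO case

In the scalar case, write $\tau$ for $\theta$. Theorem 4.1 also treats delays at which $g$ vanishes to any finite order, where the finite test is degenerate.

**Corollary 4.1 (The onset of an optimal model).** *Let $\tau>0$ and $H\in\mathcal M_n$. Assume that*
$$g(\tau+t)=a_0t^k+a_1t^{k+1}+o(t^{k+1})\qquad(t\to0),$$
*with $a_0\neq0$ and an integer $k\ge0$. If $(\tau,H)$ is a local optimum, then exactly one of the functions $h$ and $2\tilde g-h$ has the form $u(t)=u_1t^{k+1}+o(t^{k+1})$, and*
$$\omega:=(k+1)\,u_1/a_0\ \ge\ -2\operatorname{tr}A>0 .$$
*In particular, if $g(\tau)\ne0$, then $h(0)\in\{0,2g(\tau)\}$ and $H$ has relative degree one or two.*

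*Conversely, suppose that (5) holds, $q$ is positive definite, and one of the two functions has this form. Put $\kappa=\max_{V\ne0}v(0)^2/q(V)$. Then $(\tau,H)$ is a local optimum if $\omega>\kappa$, and it is not one if $\omega<\kappa$.*

*Proof.* At a local optimum, $\Psi(\delta)\ge0$ for small $\delta$ of either sign. If $h$ vanished at $0$ to an order less than $k$, then $\Psi$ would be negative for small $\delta>0$. So $h=h_0t^k+O(t^{k+1})$, and
$$\Psi(\delta)=h_0(2a_0-h_0)\,\frac{\delta^{2k+1}}{2k+1}+o(\delta^{2k+1}).$$
This forces $h_0\in\{0,2a_0\}$, which identifies $u$.

In both cases, $h(2\tilde g-h)=u(2\tilde g-u)$ and $\tilde g-h=\pm(\tilde g-u)$. With $\sigma=a_0\delta^{k+1}/(k+1)$, we obtain
$$\Psi+2\Lambda+q=\omega\sigma^2\pm2\sigma v(0)+q(V)+o(\sigma^2+\|V\|^2).$$
In Theorem 4.1(1), replace $V$ by $\sigma V$ and divide by $\sigma^2$. Letting $\delta\to0$ and then $\eta\to0$ gives $\omega\pm2v(0)+q(V)\ge0$ for all $V$.

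For $V=CRB_1$ we have $q(V)=\|V\|^2$, so (3) gives $\omega\ge-2\operatorname{tr}A$. If $q$ is positive definite, minimizing over all $V$ gives $\omega\ge\kappa$. If $\omega>\kappa$, the displayed form in $(\sigma,V)$ is positive definite, and Theorem 4.1(2) applies. $\square$

### 4.2. Practical considerations and structured delays

The finite test needs no poles or residues of the plant. For a model with simple poles, it uses $\tilde G$, $\tilde G'$ and $\tilde G''$ at the points $-\lambda_k$, together with $g_\alpha$ and $g_\alpha'$ at $\theta_\alpha$. Condition 3 of Theorem 4.3 concerns one symmetric matrix of size at most $(n+1)(n_u+n_y)-1$.

If some delays are fixed or tied together, $\mathcal D$ is replaced by a polyhedral subset and $\mathcal K$ by its cone of feasible directions. Theorems 4.1 and 4.2 hold with the same proofs.

## 5. Applications

Throughout this section, $n_u=n_y=1$. The first result concerns first-order models with dead time. It covers all cascades of real first-order lags, because convolution preserves log-concavity.

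**Theorem 5.1 (Global sufficiency for $n=1$).** *Let $g\in L^2$ be positive, $C^1$ and log-concave on $(0,\infty)$. Exactly one pair $(\tau,\,c/(s+a))$ with $a>0$ and $c\ne0$ satisfies (5) together with*
$$c=2g(\tau)\ \text{ if }\tau>0,\qquad c\le2g(0^+)\ \text{ if }\tau=0 .$$
*It is the global optimum and the only local optimum.*

*Proof.* An optimum exists by Proposition 3.3, and every local optimum has degree one. It satisfies the stated conditions, because $\Psi\ge0$ and (5) gives $c>0$. Only uniqueness remains.

Let $f(t)=g(\tau+t)e^{-at}/\tilde G(a)$. This is a log-concave probability density on $(0,\infty)$. Its mean $\mu$ and variance $\sigma^2$ therefore satisfy $\sigma^2\le\mu^2$ [16]. Condition (5) reads $c=2a\tilde G(a)$ and $a\mu=1/2$. At a root of the second equation,
$$\partial_a(a\mu)=\mu-a\sigma^2\ge1/(4a).$$
So for each $\tau$ there is at most one root. There is at least one, since $\tilde G\neq0$ has a best approximant in $\mathcal R_1$. By the implicit function theorem, the root $a(\tau)$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$.

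Put $y(\tau)=2g(\tau)/c=f(0)/a$ and $\beta=g'(\tau)/g(\tau)$. Direct differentiation gives, at the root,
$$\partial_\tau\log\tilde G(a)=a(1-y),\qquad \partial_a\log\tilde G(a)=-\frac1{2a},\qquad \partial_\tau\mu=\frac y2-1 .$$
Suppose that $\tau>0$ and $y\le1$. Then
$$a'=\frac{a(1-y/2)}{\mu-a\sigma^2}\le2a^2(2-y),$$
and hence
$$(\log y)'=\beta-a(1-y)-\frac{a'}{2a}\ \ge\ (\beta-a)-2a(1-y).$$

Moreover, $\beta>a$. Otherwise $f$ would be nonincreasing, so $0<f\le a$ on $(0,\infty)$. Its mean would then exceed $1/(2a)$, the mean of the uniform density on $[0,1/a]$. Thus
$$y'>-2ay(1-y)\qquad\text{whenever }\tau>0\text{ and }y\le1 .$$
By Gronwall's lemma applied to $1-y$, once $y\ge1$ it stays so. On the other hand, $y<1$ just to the left of any positive root of $y=1$. The solutions of the stated conditions are the positive roots of $y=1$, together with $\tau=0$ if $y(0)\ge1$. So there is at most one. $\square$

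The second result shows that both alternatives of Corollary 4.1 occur at global optima, for every $n\ge2$.

**Theorem 5.2 (Small neglected lags).** *Let $G_0\in\mathcal M_n$ have relative degree $r$. Let*
$$G_\epsilon(s)=G_0(s)\prod_{j}(1+\epsilon T_js)^{-1},$$
*where the product is finite and nonempty and $T_j>0$. Let $X$ be a sum of independent exponential random variables with means $T_j$, and let $x_r$ minimize $\mathbb E|X-x|^r$.*

*As $\epsilon\to0^+$, any global optima $(\tau_\epsilon,H_\epsilon)$ of Problem 2.1 for $G_\epsilon$ satisfy $\tau_\epsilon/\epsilon\to x_r$. For small $\epsilon$, $h_\epsilon(0)=2g_\epsilon(\tau_\epsilon)\ne0$ if $r$ is odd, and $h_\epsilon(0)=0$ if $r$ is even.*

*Proof.* Scale $G_0$ so that $g_0(t)=t^{r-1}+O(t^r)$. We have $g_\epsilon(t)=\mathbb E[g_0(t-\epsilon X);\,\epsilon X<t]$. For small $\epsilon$, the function $f_\epsilon(t)=\mathbb E\,g_0(t-\epsilon X)$ is the response of an element of $\mathcal R_n$ with the same poles as $G_0$. Put
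$$u_+(x)=\mathbb E[(x-X)^{r-1};X<x],\qquad u_-(x)=\mathbb E[(X-x)^{r-1};X>x].$$
Locally uniformly in $x\ge0$,
$$\epsilon^{1-r}g_\epsilon(\epsilon x)\to u_+(x),\qquad \epsilon^{1-r}(f_\epsilon-g_\epsilon)(\epsilon x)\to(-1)^{r-1}u_-(x). \tag{11}$$
The second family is dominated by a fixed decaying exponential. Indeed, $|g_0(-t)|$ is at most a constant times $t^{r-1}e^{\|A\|t}$ for $t\ge0$, where $A$ is the state matrix of $G_0$, and $X$ has an exponential moment.

Let $\Phi(x)=\int_0^xu_+^2+\int_x^\infty u_-^2$. The difference $u_+-u_-$ is strictly increasing and equals $\frac1r\frac d{dx}\mathbb E|X-x|^r$. So $x_r>0$ is the unique minimizer of $\Phi$, and $u_+(x_r)=u_-(x_r)>0$.

Switching $f_\epsilon$ on at time $\epsilon x_r$ gives the error $\epsilon^{2r-1}(\Phi(x_r)+o(1))$. Write the optimal response as a function $f$ switched on at $\tau_\epsilon$. Its error is $O(\epsilon^{2r-1})$. Since $\int_0^\infty u_+^2=\infty$, (11) shows that $\tau_\epsilon/\epsilon$ is bounded. Also
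$$\|f-f_\epsilon\|_{L^2(\tau_\epsilon,\infty)}=O(\epsilon^{r-1/2}).$$

Hence $H_\epsilon\to G_0$. By Proposition 3.1, $H_\epsilon$ has degree $n$ and bounded poles. Applying (3) to the shifts of $f-f_\epsilon$ gives
$$\sup_{t\ge\tau_\epsilon}|f-f_\epsilon|=O(\epsilon^{r-1/2}).$$
Since $\|f_\epsilon-g_\epsilon\|_{L^1}=O(\epsilon^r)$, expanding the square yields
$$\mathcal J\ge\int_0^{\tau_\epsilon}g_\epsilon^2+\int_{\tau_\epsilon}^\infty(g_\epsilon-f_\epsilon)^2-O(\epsilon^{2r-1/2})=\epsilon^{2r-1}\big(\Phi(\tau_\epsilon/\epsilon)+o(1)\big).$$
Therefore $\tau_\epsilon/\epsilon\to x_r$.

Finally, $h_\epsilon(0)=f(\tau_\epsilon)$, so (11) gives $h_\epsilon(0)/g_\epsilon(\tau_\epsilon)\to1+(-1)^{r-1}$. By Corollary 4.1, this ratio is exactly $0$ or $2$. $\square$

For $r=2$, the optimal delay is asymptotic to the sum of the neglected time constants, which is Elmore's delay [17]. For $r=1$, it is asymptotic to the median of $\epsilon X$ instead.

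**Remark 5.1 (The example of [1]).** The plant there has twenty poles equally spaced in $[-2,-1]$, so $g(t)=\binom{38}{19}e^{-t}(1-e^{-t/19})^{19}$. The reported second-order model has $\tau=8.7179$ and $h(0)\approx3.14\times10^{-3}$, while $2g(\tau)\approx6.52\times10^{-2}$. It is thus close to the alternative $h(0)=0$. By Remark 4.1, the residual of its delay equation should be $P/2\approx9.74\times10^{-5}$. The value reported in [1] is $9.73\times10^{-5}$.

## 6. Conclusion

The first-order conditions of [1] have been replaced by matching necessary and sufficient conditions, valid for every $\mathcal H_2$ plant and every model of degree $n$. For piecewise $C^1$ responses, they reduce to interpolation of the advanced plant, conditions on the first Markov parameter, and a second-order inequality. For almost every rational plant with a given denominator of degree at least $\max(3n+2,2n_u,2n_y)$, they characterize the local optima exactly.

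On the exceptional null set, borderline cases may remain undecided. Sufficiency for global optimality has been proved only for first-order models of positive log-concave $C^1$ responses, and it would be useful to have such a class for higher orders.
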